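\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\tr}{\operatorname{tr}}

\title{Uniform and Support-Independent Performance Bounds\\ for Grouped Incoherent Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When compressive measurements are drawn in predefined groups of size $g$, more of them are needed than when they are drawn one at a time. Polak, Duarte, and Goeckel proposed a penalty factor $\gamma$ for recovering one signal with a fixed support and random signs. We show that a Frobenius-norm penalty, which can be as small as $\sqrt g$, gives the restricted isometry property at the cost of a squared logarithm. It therefore gives stable recovery of all sparse signals at once from noisy data. For incoherent bases this penalty is at most a constant times the largest value of $\gamma$ over supports, whereas earlier uniform guarantees pay the full factor $g$. For one signal with arbitrary signs, a smaller spectral-norm penalty and a single logarithm suffice. Examples show that the second bound is sharp and that the first is sharp up to the squared logarithm. We also show that the earlier guarantee is false when $\gamma$ is evaluated only on the signal's own support.
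\end{abstract}

\section{Introduction}
Compressive sensing (CS) reduces the cost of acquisition by recovering a sparse signal from a few randomly chosen transform coefficients. Many instruments, however, cannot choose coefficients individually. A magnetic resonance scanner reads a whole trajectory in the Fourier plane, and a receiver may sample only in bursts. The designer of such a system needs to know how many additional measurements the grouping will cost.

Polak, Duarte, and Goeckel~\cite{PDG} expressed this cost as a multiplicative penalty for a single, exactly sparse signal with random signs. They left open the problem of finding a penalty that does not depend on the support and that covers approximately sparse signals and noise. Later analyses of individual signals~\cite{BBW16,BBW19,ABB} either retain the random signs or bring in further coherence parameters. To our knowledge, every guarantee for general groupings that holds for all $K$-sparse signals at once requires at least $K$ groups. In effect, such a guarantee credits an entire group with the value of one measurement.

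In this work, we remove that barrier. Our main result establishes uniform recovery with a penalty given by the Frobenius norm of a group's Gram matrix. For an explicit Fourier sampling pattern, it reduces the number of groups from $K$ to $\sqrt K$, up to logarithms. Our second result shows that for one signal, whatever its signs, the spectral norm of the same matrix suffices. Both results use ordinary $\ell_1$ minimization.

Section~\ref{background} reviews the measurement model and the existing guarantees. Section~\ref{analysis} defines the penalties and proves the recovery theorems. Section~\ref{examples} gives examples and lower bounds, and Section~\ref{conclusions} concludes. The lemmas and lower bounds are proved in the appendices.

\section{Background}\label{background}
\subsection{Compressive Sensing}
Let $A$ be an $N\times N$ unitary matrix, the product of a measurement basis and a sparsity basis. We write $A_\Omega$ for its rows indexed by $\Omega$, and $A_{\Omega T}$ for their restriction to the columns in $T$. For $c\in\CC^N$ and $|\Omega|=M$, we observe $y$ with $\|y-A_\Omega c\|_2\le\sqrt{M/N}\,\eta$. The estimate $\hat c$ is any solution of
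\begin{equation}\label{l1}
\min_{c'}\|c'\|_1\qquad\text{s.t.}\qquad\|A_\Omega c'-y\|_2\le\sqrt{M/N}\,\eta .
\end{equation}
Let $\sigma_K(c)$ be the $\ell_1$ distance from $c$ to the set of $K$-sparse vectors. Throughout, $L=\log(eN)$, $0<\delta<1$, and $C$ denotes an absolute constant that may vary. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

The \emph{restricted isometry property} (RIP) of order $K$ with constant $\varepsilon$ states that
\begin{equation}\label{rip}
\Big|\frac NM\|A_\Omega x\|_2^2-1\Big|\le\varepsilon\qquad\text{for all $K$-sparse unit vectors $x$.}
\end{equation}
\begin{thm}\label{ripthm}\cite[Theorem 6.12]{FR}
If the RIP of order $2K$ holds with constant $1/2$, then for every $c$ and every admissible $y$,
\begin{equation}\label{err}
\|\hat c-c\|_2\le C\big(\sigma_K(c)/\sqrt K+\eta\big).
\end{equation}
\end{thm}

\subsection{Incoherent Measurements}
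Let $\mu=\max_{i,j}|A(i,j)|\ge N^{-1/2}$ be the coherence. When the rows are drawn individually, on the order of $N\mu^2K\log N$ of them recover a fixed $K$-sparse signal~\cite{CR,CP}. The RIP holds with additional logarithmic factors~\cite{RV,Bourgain}. For $N\mu^2=O(1)$, Haviv and Regev~\cite{HR} obtain it from $O(K\log^2K\log N)$ rows; see~\cite{BIK} for a recent refinement. Our concern is the effect of grouping, which is polynomial in the group size, and we do not try to optimize these logarithms.

\subsection{Grouped Incoherent Measurements}
Partition the rows into $n=N/g$ groups $G=\{G_1,\dots,G_n\}$ of size $g$. From now on, $\Omega$ is the union of $m=M/g$ groups chosen uniformly without replacement. The penalty factor of~\cite{PDG} is
\[
\gamma(A,T,G)=\max_i\big\|\overline{A_{G_iT}}\big\|_{2\to1},
\]
where the bar normalizes each nonzero row. Theorem~2 of~\cite{PDG} asserts that a signal with support $T$ and random signs is recovered from noiseless data, with probability at least $1-\delta$, when
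\begin{equation}\label{old}
M\ge C\,\gamma(A,T,G)\,(N\mu^2)^{3/2}\,|T|\log(N/\delta).
\end{equation}
We show in Section~\ref{counter} that this assertion needs correction.

Subsequent results, which draw groups independently, are conveniently described through the matrices
\[
B_i=nA_{G_i}^HA_{G_i},\qquad\frac1n\sum_{i=1}^nB_i=I .
\]
For $|T|=K$, put $\Lambda(T)=\max_i\|(B_i)_{TT}\|$, and let $\Gamma=\max_{i,j}B_i(j,j)\ge1$.

\emph{One signal, arbitrary signs}: Bigot, Boyer, and Weiss~\cite{BBW16} require $m$ to exceed logarithmic factors times the largest of three parameters. Two of these are $\Lambda(T)$ and $\mu_2(T)=\sqrt K\max_{i,\,j\notin T}\|(B_i)_{Tj}\|_2$. Boyer, Bigot, and Weiss~\cite{BBW19} use instead the larger of a variance parameter and $\Theta(T)=\max_{i,j}\|(B_i)_{Tj}\|_1\ge\Lambda(T)$.

\emph{One signal, random signs}: Adcock, Boyer, and Brugiapaglia~\cite{ABB} prove stable recovery from noisy data when $m\ge C\max_j\Lambda(T\cup\{j\})\log^2(N/\delta)$. They reach $m\ge C\Lambda(T)\log(N/\delta)$ under the extra assumption $\Lambda(T)\ge C\Gamma\log(N/\delta)$.

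\emph{All signals}: Junge and Lee~\cite{JL} prove the RIP when $m$ exceeds $K\Gamma$ times logarithmic factors. The general bound of Adcock, Cardenas, and Dexter~\cite{ACD} also asks for at least $K$ groups in the sparse model. In terms of $M$, these are penalties of at least $g$.

\section{Performance Analysis for Grouped Incoherent Measurements}\label{analysis}
\subsection{Performance Metrics}
We define two penalty factors,
\begin{equation}\label{metrics}
\phi_K=\frac NK\max_{i,\,|T|=K}\big\|A_{G_iT}A_{G_iT}^H\big\|_F,\qquad
\rho_K=\frac NK\max_{i,\,|T|=K}\big\|A_{G_iT}A_{G_iT}^H\big\| .
\end{equation}
Both depend only on $A$, $G$, and the sparsity level. To interpret them, suppose that $N\mu^2=1$. A block $A_{G_iT}$ with equal rows contributes $g$ to both maxima. A block with orthogonal rows contributes $\sqrt g$ to the first and $1$ to the second.

\begin{prop}\label{compare}
Let $\gamma_K=\max_{|T|=K}\gamma(A,T,G)$. Then
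\[
\max\{1,g/K\}\le\rho_K\le\phi_K\le N\mu^2\min\big\{g,\sqrt{\pi/2}\,\gamma_K\big\}.
\]
If $2K\le N$, then $\rho_{2K}\le\rho_K$ and $\phi_{2K}\le\phi_K$.
\end{prop}
\begin{IEEEproof}
For fixed $T$, the matrices $\frac NKA_{G_iT}A_{G_iT}^H$ are positive semidefinite and have rank at most $\min\{g,K\}$. Their traces average to $g$ and are at most $gN\mu^2$. This gives every inequality in the display except the one involving $\gamma_K$.

For that one we use the Pietsch factorization~\cite{Tropp}, which~\cite{PDG} uses to estimate $\gamma$. It provides $\overline{A_{G_iT}}^{\,H}=SD$, where $D$ is nonnegative and diagonal, $\tr D^2=1$, and $\|S\|\le\sqrt{\pi/2}\,\gamma_K$. Hence $W=\overline{A_{G_iT}}\,\overline{A_{G_iT}}^{\,H}$ satisfies $0\preceq W\preceq\frac\pi2\gamma_K^2D^2$. The diagonal entries of $W$ are at most one, so
\[
\|W\|_F^2=\tr(W^2)\le\tfrac\pi2\gamma_K^2\tr(WD^2)\le\tfrac\pi2\gamma_K^2 .
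\]
Undoing the normalization multiplies each entry of $W$ by at most $\mu^2K$.

The last assertion follows by splitting $T$ into two halves and applying the triangle inequality.
\end{IEEEproof}

\subsection{Recovery Guarantees}
Our main result applies to all signals with one draw of $\Omega$.

\begin{thm}\label{main}
Let $0<\varepsilon\le1/2$. The RIP (\ref{rip}) holds with probability at least $1-\delta$ provided that
\begin{equation}\label{mainreq}
M\ge CK\Big[\varepsilon^{-4}\phi_K\log^2\Big(\frac{2\rho_KK}{\varepsilon g}\Big)\log(eN)+\varepsilon^{-2}\rho_K\log(1/\delta)\Big].
\end{equation}
Consequently, if $2K\le N$ and
\begin{equation}\label{mainreq2}
M\ge CK\big[\phi_K\log^2(2\rho_KK/g)\log(eN)+\rho_K\log(1/\delta)\big],
\end{equation}
then with probability at least $1-\delta$ the error bound (\ref{err}) holds simultaneously for all $c\in\CC^N$ and all admissible $y$.
\end{thm}

For perfectly incoherent bases, Proposition~\ref{compare} shows that $M\ge C\gamma_KK\log^2(2K)\log(eN/\delta)$ is enough. For $g=1$ and fixed $\varepsilon$, we recover the order of the bound in~\cite{HR}. For a single signal, both the penalty and the logarithms can be reduced.

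\begin{thm}\label{single}
Fix any $c\in\CC^N$, and suppose that
\begin{equation}\label{singlereq}
M\ge2^{14}\rho_KK\log(eN/\delta).
\end{equation}
Let $\beta_0=\max\{2\sigma_K(c)/\sqrt K,\,46\eta\}$. With probability at least $1-\delta$, every admissible $y$ gives
\[
\|\hat c-c\|_\infty\le\beta_0\qquad\text{and}\qquad\|\hat c-c\|_2\le\sqrt{3K}\,\beta_0 .
\]
In particular, a $K$-sparse signal with arbitrary signs is recovered exactly from noiseless data.
\end{thm}

Thus (\ref{old}) is valid with $\gamma_K$ in place of $\gamma(A,T,G)$. In that form the exponent $3/2$ can be lowered to $1$ and the random signs can be dropped. In terms of groups, (\ref{singlereq}) reads $m\ge2^{14}\max_{|T|=K}\Lambda(T)\log(eN/\delta)$. In the worst case over supports, therefore, the additional parameters of~\cite{BBW16,BBW19} and the additional assumptions of~\cite{ABB} are unnecessary.

Both proofs use the abbreviations
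\[
\Lambda=\frac{\rho_KK}g=\max_{i,\,|T|=K}\|(B_i)_{TT}\|,\qquad
F=\frac{\phi_KK}g=\max_{i,\,|T|=K}\|(B_i)_{TT}\|_F,
\]
which satisfy $1\le\Lambda\le F$.

\begin{IEEEproof}[Proof of Theorem~\ref{main}]
For a function $h$ on $\{1,\dots,n\}$, let $\langle h\rangle$ be its mean and $\langle h\rangle_\Omega$ its mean over the selected groups. For a $K$-sparse unit vector $x$, put $q_x(i)=x^HB_ix$. Then
\[
0\le q_x\le\Lambda,\qquad\langle q_x\rangle=1,\qquad\langle q_x\rangle_\Omega=\frac NM\|A_\Omega x\|_2^2 .
\]
As in~\cite{Bourgain,HR}, we approximate $q_x$ at several scales by functions from small finite sets. The usual form of Maurey's empirical method~\cite{RV,JL} approximates the vector $A_{G_i}x$, which takes at least about $K$ sampled coordinates of $x$. We estimate only its squared length, using a bilinear form in two independent samples. About $F$ coordinates then suffice. The sampling rule is a discretized version of length-squared sampling~\cite{FKV}; a related subsampling of quadratic forms is used in~\cite{DKWB} to certify the RIP.

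Set $\xi=\varepsilon/100$, $J=\lceil\log_2\Lambda\rceil$, and $\tau_\ell=2^\ell$ for $0\le\ell\le J$. Let $r$ be the least odd integer with $r\ge8\log(4\Lambda/\xi)$. The following lemmas are proved in Appendices~\ref{appA} and~\ref{appB}.

\begin{lemma}\label{sketch}
For each $0\le\ell\le J$ there is a deterministic finite set $\mathcal F_\ell$ of real functions on $\{1,\dots,n\}$, with
\[
\log|\mathcal F_\ell|\le\frac{204\,FrL}{\xi^2\tau_\ell},
\]
that has the following property. For every $K$-sparse unit vector $x$ there is a random $f_\ell\in\mathcal F_\ell$ such that, for every $i$,
\[
P\big(|f_\ell(i)-q_x(i)|>\xi(q_x(i)+\tau_\ell)\big)\le\xi/(4\Lambda).
\]
\end{lemma}

\begin{lemma}\label{ramp}
Define $\psi_\ell(v)=\min\{\max\{v+1-\tau_\ell,0\},\tau_\ell\}$ for $v\in\mathbb R$. Let $0\le q\le\Lambda$, and let $X_0,\dots,X_J$ be real random variables with $P(|X_\ell-q|>\xi(q+\tau_\ell))\le\xi/(4\Lambda)$. Then
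\[
\Big|\sum_{\ell=0}^J\E\psi_\ell(X_\ell)-q\Big|\le13\xi(q+1).
\]
\end{lemma}

We first establish concentration on the finite sets $\mathcal H_\ell=\{\psi_\ell\circ f:f\in\mathcal F_\ell\}$. Each $h\in\mathcal H_\ell$ takes values in $[0,\tau_\ell]$, so its variance is at most $\tau_\ell\langle h\rangle$. Bernstein's inequality remains valid for sampling without replacement~\cite[Theorem 4]{Hoeffding}. For $a_\ell>0$ it gives, with probability at least $1-2e^{-a_\ell}$,
\begin{equation}\label{bern}
|\langle h\rangle_\Omega-\langle h\rangle|\le\sqrt{\frac{2\tau_\ell a_\ell\langle h\rangle}m}+\frac{2\tau_\ell a_\ell}{3m}\le\xi\langle h\rangle+\frac{\tau_\ell a_\ell}{\xi m}.
\end{equation}
Choose $a_\ell=\log|\mathcal F_\ell|+\log(2/\delta)+(J-\ell+1)\log2$. By the union bound, with probability at least $1-\delta$, (\ref{bern}) holds for all $\ell$ and all $h\in\mathcal H_\ell$. Fix such an $\Omega$. The left side of (\ref{bern}) is convex in $h$ and the rightmost side is affine. The inequality between them therefore extends to the convex hull of $\mathcal H_\ell$.

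Since $\sum_\ell\tau_\ell\le4\Lambda$ and $\sum_\ell(J-\ell+1)\tau_\ell\le8\Lambda$, we have
\begin{equation}\label{budget}
\sum_{\ell=0}^J\tau_\ell a_\ell\le204(J+1)FrL\,\xi^{-2}+4\Lambda\log(8/\delta)\le\xi^2m .
\end{equation}
The last step is (\ref{mainreq}) divided by $g$, because $J+1$ and $r$ are both $O(\log(2\Lambda/\varepsilon))$.

Now let $x$ be any $K$-sparse unit vector. Define $\tilde q=\sum_\ell\E[\psi_\ell\circ f_\ell]$, where the expectation is over the random functions of Lemma~\ref{sketch} only. The $\ell$th summand lies in the convex hull of $\mathcal H_\ell$, so (\ref{bern}) and (\ref{budget}) give
\[
|\langle\tilde q\rangle_\Omega-\langle\tilde q\rangle|\le\xi\langle\tilde q\rangle+\xi .
\]
Lemma~\ref{ramp} gives $|\tilde q(i)-q_x(i)|\le13\xi(q_x(i)+1)$ for every $i$. In particular, $|\langle\tilde q\rangle-1|\le26\xi$ and $\langle\tilde q\rangle\le2$. Writing $d=|\langle q_x\rangle_\Omega-1|$, we obtain
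\[
d\le13\xi(d+2)+3\xi+26\xi .
\]
Hence $d\le55\xi/(1-13\xi)\le\varepsilon$, which is (\ref{rip}).

For the second assertion, apply the first with order $2K$ and $\varepsilon=1/2$. Then use $\rho_{2K}\le\rho_K$, $\phi_{2K}\le\phi_K$, and Theorem~\ref{ripthm}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{single}]
The proof rests on the following lemma, established in Appendix~\ref{appC}.

\begin{lemma}\label{potential}
Fix a set $T$ with $|T|=K$ and a unit vector $u\in\CC^N$. If $m\ge2^{14}\Lambda L$, then with probability at least $1-e^{-m/(256\Lambda)}$, every $h\in\CC^N$ satisfies
\begin{equation}\label{func}
|u^Hh|\le\max\Big\{\frac{\|h_{T^c}\|_1}{2\sqrt K},\ 23\sqrt{\frac NM}\|A_\Omega h\|_2,\ \frac{\|h\|_2}{2\sqrt N}\Big\}.
\end{equation}
\end{lemma}

Let $T$ index $K$ largest entries of $c$. Let $z$ be supported on $T$, with $|z_j|=1$ and $c_j=z_j|c_j|$ for $j\in T$. Apply Lemma~\ref{potential} to $u=z/\sqrt K$ and to the coordinate vectors $e_1,\dots,e_N$. By (\ref{singlereq}), the total probability of failure is at most $(N+1)(\delta/eN)^{64}\le\delta$.

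Put $h=\hat c-c$, and let $\beta$ be the larger of the first two terms in (\ref{func}). The third term cannot exceed $\beta$. Otherwise we would have $h\ne0$ and $|h_j|\le\|h\|_2/(2\sqrt N)$ for all $j$, which is impossible. Therefore $\|h\|_\infty\le\beta$ and $|z^Hh|\le\sqrt K\beta$.

Since $c$ is feasible in (\ref{l1}),
\[
\|c_T\|_1+\sigma_K(c)\ge\|c+h\|_1\ge\|c_T\|_1+\operatorname{Re}z^Hh+\|h_{T^c}\|_1-\sigma_K(c),
\]
so $\|h_{T^c}\|_1\le\sqrt K\beta+2\sigma_K(c)$. If $\beta$ equals the first term of (\ref{func}), this yields $\beta\le2\sigma_K(c)/\sqrt K$. If it equals the second, feasibility of $c$ and $\hat c$ yields $\beta\le46\eta$. In either case $\beta\le\beta_0$. Finally, $\|h\|_2^2\le K\beta^2+\beta\|h_{T^c}\|_1\le3K\beta^2$.
\end{IEEEproof}

\subsection{Calculation of the Performance Metrics}
An upper bound on both metrics can be computed without enumerating supports. Let $S_K$ be the largest sum of $K$ squared moduli within one row of one matrix $B_i$; it is found by sorting each row. Then $F^2\le KS_K$, and so
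\begin{equation}\label{calc}
\rho_K\le\phi_K\le g\sqrt{S_K/K}.
\end{equation}
Suppose that $A$ is a discrete Fourier matrix and the groups are translates of one set $G_1$ of characters. Then $|B_i(t,t')|=|g^{-1}\sum_{\chi\in G_1}\chi(t'-t)|$ is the modulus of the point spread function of $G_1$. In this case (\ref{calc}) requires one Fourier transform and one sort.

\section{Examples and Lower Bounds}\label{examples}
\subsection{Parabolic Trajectories in the 2-D Fourier Domain}
Let $g$ be an odd prime, $N=g^2$, and $A$ the Fourier matrix of $\mathbb Z_g^2$. Take as groups the $g$ discrete parabolas $G_i=\{(a,a^2+i):a\in\mathbb Z_g\}$. By the evaluation of Gauss sums, $|B_i(t,t')|=g^{-1/2}$ when $t$ and $t'$ have different second coordinates. The other off-diagonal entries vanish, and the diagonal entries equal one.

\emph{All signals}: Here $S_K\le1+K/g$, so $\phi_K\le\sqrt{2g}$ for $K\ge g$. At $K=g$, Theorem~\ref{main} gives uniform recovery from $O(\sqrt K\log^3N)$ groups, that is, from $O(N^{3/4}\log^3N)$ measurements. A bound that requires $K$ groups asks for all $N$ measurements.

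\emph{One signal}: The sum of two points of a parabola determines the unordered pair. Expanding the fourth power thus gives $\|A_{G_i}^Hu\|_4^4\le2/N$ for unit vectors $u$. By the Cauchy--Schwarz inequality, $\|A_{G_iT}\|^2\le\sqrt{2K/N}$, so $\rho_K\le\sqrt{2N/K}$. Theorem~\ref{single} then needs $O(\sqrt{KN}\log N)$ measurements, and it is informative up to $K$ of order $N/\log^2N$.

By comparison, $\mu_2(T)$ and $\Theta(T)$ are at least $K/(2\sqrt g)$ for \emph{every} support with $2g\le K<N$. The bounds of~\cite{BBW16,BBW19} therefore exceed the number of available groups once $K>2N^{3/4}$.

\subsection{Sharpness of the Penalties}
The next result, proved in Appendix~\ref{appD}, adapts the Dirac comb example of~\cite{CRT} to a prescribed penalty $b$.

\begin{prop}\label{sharp}
Let $b,g,K,N$ be powers of two with $4\le b\le g/2$, $g\le K$, and $bK\le N$. Let $A$ be the normalized Walsh--Hadamard matrix. There is a grouping with
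\[
\rho_K\le b+CL^3,\qquad\phi_K\le b+C\sqrt{gL^3},
\]
and a set $T_0$ of size $K$, such that $A_{\Omega T_0}$ has a nontrivial kernel with probability at least $1/2$ whenever $M\le\min\{N/2,\ \frac18bK\log(bK/g)\}$.
\end{prop}

On this event no decoder recovers all signals supported on $T_0$. Moreover, no real signal with support $T_0$ is the unique solution of (\ref{l1}), because the $\ell_1$ norm is locally affine along a real kernel vector.

Suppose that $bK/g$ is at least a fixed power of $N$. If $b\ge L^3$, then order $\min\{N,\rho_KK\log N\}$ measurements are necessary, matching Theorem~\ref{single}. If $b\ge\sqrt{gL^3}$, then order $\min\{N,\phi_KK\log N\}$ are necessary, matching Theorem~\ref{main} up to its squared logarithm.

\subsection{Why the Signal's Own Support Is Not Enough}\label{counter}
Our metrics examine columns outside the support of the signal. The following example, constructed in Appendix~\ref{appE}, shows that (\ref{old}) cannot ignore how those columns are grouped.

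\begin{prop}\label{false}
There is a constant $\kappa>0$ with the following property. For every power of two $g\ge512$, there are a real orthogonal matrix $A$ of size $N=g4^g$ with $N\mu^2=1$, a grouping $G$, and a set $T$ with $|T|=g$ and $\gamma(A,T,G)=\sqrt g$. For at least $2/5$ of the sign patterns on $T$, noiseless recovery by (\ref{l1}) fails for every union of groups $\Omega$ with $M\le\kappa g^3/\log g$.
\end{prop}

With $\delta=1/3$, condition (\ref{old}) asks for only $O(g^{5/2})$ measurements in this example. Hence \cite[Theorem 2]{PDG} is false as stated. The proof of Lemma~2 in that paper bounds the squared modulus of a sum of $g$ terms by the sum of their squared moduli, which omits a factor of up to $g$.

\section{Conclusions and Future Work}\label{conclusions}
We have given two support-independent penalties for grouped measurements, and both cover noise and approximate sparsity. The Frobenius norm of a group's Gram matrix suffices for recovering all sparse signals at once. Its spectral norm suffices for recovering any one of them.

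Because both metrics maximize over supports, the local bounds of~\cite{BBW16,BBW19,ABB} can still be smaller for a favorable support. We have also not determined the true cost of uniform recovery for groupings with $\rho_K\ll\phi_K$. A lower bound in that regime would show how far uniform and single-signal recovery can differ.

\appendices
\section{Proof of Lemma~\ref{sketch}}\label{appA}
Let $\mathcal Y$ consist of $0$ and the vectors $\pm we_j$ and $\pm\sqrt{-1}\,we_j$, where $1\le j\le N$ and $w$ is an integer with $1\le w\le4\sqrt K$. Then $|\mathcal Y|\le1+16N\sqrt K\le e^{3L}$.

Let $x$ be a unit vector supported in a set $T$ of size $K$, and let $P_T$ be the coordinate projection onto $T$. Separating real and imaginary parts, write $x=\sum_{\nu=1}^{2K}a_\nu u_\nu$. Here $a_\nu\ge0$, $\sum_\nu a_\nu^2=1$, and each $u_\nu$ is $\pm e_j$ or $\pm\sqrt{-1}\,e_j$, with two terms for each $j\in T$. Put
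\[
w_\nu=\Big\lceil\frac3{a_\nu+K^{-1/2}}\Big\rceil\le4\sqrt K .
\]
Then $\sum_\nu a_\nu/w_\nu\le(1+\sqrt2)/3<1$ and $a_\nu w_\nu\le4$. Let $Y$ equal $w_\nu u_\nu$ with probability $a_\nu/w_\nu$, and $0$ with the remaining probability. Thus $Y\in\mathcal Y$, $\E Y=x$, and $\E YY^H\preceq8P_T$.

Write $\tau=\tau_\ell\le2\Lambda\le2F$, and set $k=\lceil32F/(\xi^2\tau)\rceil\le34F/(\xi^2\tau)$. Let $v$ and $v'$ be independent averages of $k$ independent copies of $Y$. Then
\[
\Sigma:=\E vv^H\preceq\Sigma':=xx^H+\frac8kP_T .
\]
Fix $i$, and write $q=q_x(i)$ and $Q(i)=v^HB_iv'$. Independence gives $\E Q(i)=q$ and
\begin{align*}
\E|Q(i)|^2&=\tr(B_i\Sigma B_i\Sigma)\le\tr(B_i\Sigma'B_i\Sigma')\\
&=q^2+\frac{16}k\,x^H(P_TB_iP_T)^2x+\frac{64}{k^2}\|P_TB_iP_T\|_F^2
\le q^2+\frac{16\Lambda q}k+\frac{64F^2}{k^2}.
\end{align*}
Since $\Lambda\le F$ and $8F/k\le\xi^2\tau/4$, it follows that
\[
\E|Q(i)-q|^2\le\frac{\xi^2\tau q}2+\frac{\xi^4\tau^2}{16}\le\frac{\xi^2(q+\tau)^2}4 .
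\]
By Chebyshev's inequality, $|\operatorname{Re}Q(i)-q|>\xi(q+\tau)$ with probability at most $1/4$.

Let $f_\ell$ be the pointwise median of $r$ independent copies of the function $\operatorname{Re}Q$. At a given $i$, the median violates the bound only if more than half of the copies do. By Hoeffding's inequality this has probability at most $e^{-r/8}\le\xi/(4\Lambda)$.

The function $f_\ell$ is determined by $2kr$ elements of $\mathcal Y$, through a rule that does not depend on $x$. Let $\mathcal F_\ell$ be the set of all functions this rule can produce. Then $\log|\mathcal F_\ell|\le6krL\le204FrL/(\xi^2\tau)$, which proves the lemma.

\section{Proof of Lemma~\ref{ramp}}\label{appB}
The value $\psi_\ell(q)$ is the length of $[0,q]\cap[2^\ell-1,2^{\ell+1}-1]$. Since $2^{J+1}-1\ge\Lambda$, we have $\sum_\ell\psi_\ell(q)=q$.

Suppose that $|X_\ell-q|\le\xi(q+\tau_\ell)$. There are three cases.
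\begin{itemize}
\item If $q+1<\tau_\ell/2$, then $X_\ell+1\le\tau_\ell$, so $\psi_\ell(X_\ell)=\psi_\ell(q)=0$.
\item If $q+1>4\tau_\ell$, then $X_\ell+1\ge2\tau_\ell$, so $\psi_\ell(X_\ell)=\psi_\ell(q)=\tau_\ell$.
\item Otherwise $(q+1)/4\le\tau_\ell\le2(q+1)$, which holds for at most four values of $\ell$. As $\psi_\ell$ is $1$-Lipschitz, $|\psi_\ell(X_\ell)-\psi_\ell(q)|\le3\xi(q+1)$.
\end{itemize}
On the complementary event the difference is at most $\tau_\ell$. Therefore
\[
\sum_\ell\E|\psi_\ell(X_\ell)-\psi_\ell(q)|\le12\xi(q+1)+\frac\xi{4\Lambda}\sum_\ell\tau_\ell\le13\xi(q+1).
\]

\section{Proof of Lemma~\ref{potential}}\label{appC}
We reveal the groups one at a time and show that a potential decays geometrically in expectation. The use of fresh samples at each step recalls the golfing scheme~\cite{Gross,CP}, and the squared $\ell_p$ norm below is the standard regularizer of mirror descent~\cite{NY}.

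Splitting a vector $v$ into blocks of $K$ entries in order of decreasing modulus gives blocks whose $\ell_2$ norms sum to at most $\|v\|_2+\|v\|_1/\sqrt K$. With $\lambda=\Lambda/n$, it follows that
\begin{equation}\label{shell}
\lambda^{-1/2}\|A_{G_i}v\|_2\le2\|v\|_2+\|v_{T^c}\|_1/\sqrt K .
\end{equation}
Let $p=1+1/L\in(1,2]$, so that $\|v\|_p\le\|v\|_1\le e\|v\|_p$. We use the uniform convexity inequality~\cite{BCL}
\begin{equation}\label{bcl}
\tfrac12\big(\|v+v'\|_p^2+\|v-v'\|_p^2\big)\ge\|v\|_p^2+(p-1)\|v'\|_p^2 .
\end{equation}
For a set $\mathcal I$ of group indices and $t>0$, define
\begin{align*}
\mathcal K_{\mathcal I}&=\Big\{h:\ \operatorname{Re}u^Hh\ge1,\ \ \|h_{T^c}\|_1\le2\sqrt K,\ \ \sum_{i\in\mathcal I}\|A_{G_i}h\|_2^2\le\tfrac12\Big\},\\
\Psi_{\mathcal I,t}(h)&=t\|h\|_2^2+\frac{e^2L}K\|h_{T^c}\|_p^2+\frac1\lambda\sum_{i\in\mathcal I}\|A_{G_i}h\|_2^2,\\
V_{\mathcal I}(t)&=\min_{h\in\mathcal K_{\mathcal I}}\Psi_{\mathcal I,t}(h),\qquad Z_{\mathcal I}=\int_0^1e^{-V_{\mathcal I}(t)}\,dt .
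\end{align*}
The sets $\mathcal K_{\mathcal I}$ are closed and convex, and they shrink as $\mathcal I$ grows. Their elements satisfy $\|h\|_2\ge1$. If $\mathcal K_{\mathcal I}$ is empty, we set $V_{\mathcal I}=\infty$ and $Z_{\mathcal I}=0$.

\emph{The effect of one group}: Suppose that $\mathcal K_{\mathcal I}$ is nonempty. Fix $0<t\le1$, and let $h$ attain $V_{\mathcal I}(t)$. We claim that for $i\notin\mathcal I$,
\begin{equation}\label{gain}
V_{\mathcal I\cup\{i\}}(t)\ge V_{\mathcal I}(t)+\frac t{12\lambda}\|A_{G_i}h\|_2^2 .
\end{equation}
We may assume that the left side is finite. Let $h'$ attain it, and put $\Delta=h'-h$. The midpoint of $h$ and $h'$ lies in $\mathcal K_{\mathcal I}$. Minimality of $h$, the parallelogram law, and (\ref{bcl}) give
\[
\Psi_{\mathcal I,t}(h)\le\Psi_{\mathcal I,t}\Big(\frac{h+h'}2\Big)\le\frac{\Psi_{\mathcal I,t}(h)+\Psi_{\mathcal I,t}(h')}2-\frac14\Big(t\|\Delta\|_2^2+\frac{\|\Delta_{T^c}\|_1^2}K\Big).
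\]
Since $t\le1$, this implies
\[
V_{\mathcal I\cup\{i\}}(t)-V_{\mathcal I}(t)\ge\frac t2\Big(\|\Delta\|_2^2+\frac{\|\Delta_{T^c}\|_1^2}K+\frac{\|A_{G_i}h'\|_2^2}\lambda\Big).
\]
By (\ref{shell}), $\lambda^{-1/2}\|A_{G_i}h\|_2\le2\|\Delta\|_2+\|\Delta_{T^c}\|_1/\sqrt K+\lambda^{-1/2}\|A_{G_i}h'\|_2$. The Cauchy--Schwarz inequality, with $2^2+1+1=6$, now gives (\ref{gain}).

\emph{Decay of the potential}: Put $X=t\|h\|_2^2$ and $w_i=\|A_{G_i}h\|_2^2/(16\lambda\|h\|_2^2)$. The gain in (\ref{gain}) is at least $Xw_i$. By (\ref{shell}) and the constraints on $h$, we have $0\le w_i\le1$. Convexity then gives $e^{-Xw_i}\le1-w_i(1-e^{-X})$.

Since $A$ is unitary, $\sum_{i\notin\mathcal I}\|A_{G_i}h\|_2^2\ge\|h\|_2^2-\frac12\ge\frac12\|h\|_2^2$. For $i$ uniform outside $\mathcal I$, it follows that $\E_iw_i\ge\alpha:=1/(32\Lambda)$. Testing with the same $h$ shows that $V_{\mathcal I}(2t)\le V_{\mathcal I}(t)+X$. Combining these facts,
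\[
\E_i\,e^{-V_{\mathcal I\cup\{i\}}(t)}\le(1-\alpha)e^{-V_{\mathcal I}(t)}+\alpha e^{-V_{\mathcal I}(2t)} .
\]
All feasible vectors have norm at least one, so $V_{\mathcal I}(t+1)\ge V_{\mathcal I}(t)+1$. Hence
\[
\int_0^1e^{-V_{\mathcal I}(2t)}\,dt=\frac12\int_0^2e^{-V_{\mathcal I}(t)}\,dt\le\frac{1+e^{-1}}2Z_{\mathcal I}\le\frac34Z_{\mathcal I}.
\]
Thus $\E_iZ_{\mathcal I\cup\{i\}}\le(1-\alpha/4)Z_{\mathcal I}$, and this is also true when $\mathcal K_{\mathcal I}$ is empty.

Let $\mathcal I$ now be the set of all $m$ selected groups. Since $Z_\emptyset\le1$, we get $\E Z_{\mathcal I}\le e^{-m/(128\Lambda)}$. By Markov's inequality,
\begin{equation}\label{markov}
P\big(Z_{\mathcal I}\ge e^{-m/(256\Lambda)}\big)\le e^{-m/(256\Lambda)} .
\end{equation}

\emph{Conclusion}: Suppose that some $h$ violates (\ref{func}), and rescale it so that $u^Hh=1$. Then $\|h_{T^c}\|_1\le2\sqrt K$, $\|h\|_2^2\le4N$, and $\|A_\Omega h\|_2^2\le M/(512N)$. Therefore $h\in\mathcal K_{\mathcal I}$ and
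\[
V_{\mathcal I}(t)\le4Nt+4e^2L+\frac m{512\Lambda}.
\]
Integrate over $0<t\le1/(4N)$. Since $1+\log(4N)+4e^2L\le32L\le m/(512\Lambda)$, we obtain $Z_{\mathcal I}\ge e^{-m/(256\Lambda)}$. The lemma follows from (\ref{markov}).

\section{Proof of Proposition~\ref{sharp}}\label{appD}
Index rows and columns by $\mathbb F_2^{\log_2N}$, and let $T_0$ be a subspace of size $K$. The rows split into $K$ cosets of $T_0^\perp$, and rows in the same coset agree on $T_0$. Mark $k=bK/g\ge4$ of these cosets, and cut each marked coset into packets of $b$ rows. This produces exactly $n$ packets. Partition the unmarked rows, which make up at least half of all rows, uniformly at random into sets $R_1,\dots,R_n$ of size $g-b$. Let $G_i$ be the union of $R_i$ and the $i$th packet.

Let $M_0=\lceil C_0KL^3\rceil$ for a large constant $C_0$. We claim that the partition can be chosen so that $\|A_{R_iT}\|^2\le3M_0/(2N)$ for all $i$ and all $|T|=K$. This is trivial if $M_0>N$. Otherwise, each $R_i$ is distributed as the first $g-b$ unmarked rows of a random ordering of all rows. By Hoeffding's inequality, these lie among the first $M_0$ rows except with probability $e^{-M_0/8}\le1/(4N)$. Now apply Theorem~\ref{main} with groups of size one, for which both penalties equal one. It shows that the first $M_0$ rows have the RIP with constant $1/2$, except with probability $1/(4N)$. A union bound over $i$ proves the claim. Fix such a partition.

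The matrix $\frac NKA_{G_iT}^HA_{G_iT}$ is a sum of two positive semidefinite matrices. The one from the packet has trace $b$. The one from $R_i$ has trace at most $g$ and spectral norm at most $CL^3$, hence Frobenius norm at most $\sqrt{CgL^3}$. This proves the bounds on $\rho_K$ and $\phi_K$.

Each marked coset meets $n/k$ groups, and different marked cosets meet disjoint sets of groups. The hypothesis on $M$ says that $m\le n/2$ and $m\le\frac k8\log k$. Put $s_j=n/(k(n-j))\le2/k$ for $0\le j<m$. A given marked coset is missed with probability
\[
\pi_0=\prod_{j<m}(1-s_j)\ge e^{-4m/k}\ge k^{-1/2}.
\]
Two given marked cosets are both missed with probability $\prod_{j<m}(1-2s_j)\le\pi_0^2$. The number of missed marked cosets therefore has mean $k\pi_0\ge2$ and variance at most $k\pi_0$. By Chebyshev's inequality it is positive with probability at least $1/2$. In that case $A_{\Omega T_0}$ has at most $K-1$ distinct rows, so its kernel is nontrivial.

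\section{Proof of Proposition~\ref{false}}\label{appE}
We use the following theorem of Alon~\cite{Alon}, in the way he applies it to small-bias sample spaces. Suppose that a real $d\times d$ matrix has unit diagonal and off-diagonal entries of modulus at most $\theta$, where $d^{-1/2}\le\theta<1/4$. Then its rank is at least $\kappa_0\log d/(\theta^2\log(1/\theta))$, for an absolute constant $\kappa_0>0$.

Let $W$ be the normalized $g\times g$ Walsh--Hadamard matrix, whose first column has all entries $g^{-1/2}$. Viewing $\mathbb F_2^{2g}$ as a plane over $\mathbb F_{2^g}$, choose distinct lines $\mathcal L_\sigma$ through the origin, one for each $\sigma\in\{\pm1\}^g$. These are subspaces of size $2^g$ that meet pairwise only at $0$. Put $U_t=\operatorname{diag}(\sigma)W$ for $t\in\mathcal L_\sigma\setminus\{0\}$, and $U_t=W$ for all other $t$.

Let $A$ be the block matrix whose $(i,t)$ block is $2^{-g}(-1)^{i\cdot t}U_t$, for $i,t\in\mathbb F_2^{2g}$. It is orthogonal, and all its entries have modulus $N^{-1/2}$. Take the block rows as groups and the block column $t=0$ as $T$. Then $\overline{A_{G_iT}}=W$, so $\gamma(A,T,G)=\sqrt g$.

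Let $z$ be uniform on $\{\pm1\}^g$. Each entry of $Wz$ has second moment $1$ and fourth moment at most $3$. By H\"older's inequality, $\E\|Wz\|_1\ge g/\sqrt3$. Since $\|Wz\|_1\le g$,
\[
P\big(\|Wz\|_1\ge g/4\big)\ge\frac{1/\sqrt3-1/4}{3/4}>\frac25 .
\]
Fix such a $z$, and let $\sigma\in\{\pm1\}^g$ be a sign vector of $Wz$.

Suppose that a signal with signs $z$ on $T$ solves (\ref{l1}) with $\eta=0$, for a set $\mathcal I$ of $m$ groups. By linear programming duality, the real row space of $A_\Omega$ contains a vector that equals $z$ on $T$ and has all entries in $[-1,1]$. In other words, there are $v_i\in\mathbb R^g$ with
\[
\sum_{i\in\mathcal I}v_i=Wz,\qquad\Big\|U_t^H\sum_{i\in\mathcal I}(-1)^{i\cdot t}v_i\Big\|_\infty\le1\quad\text{for all }t .
\]
Define $\omega(t)=g^{-1/2}\sum_{i\in\mathcal I}(-1)^{i\cdot t}\sigma^Hv_i$. The first condition gives $\omega(0)\ge\sqrt g/4$. The first coordinate of the second gives $|\omega(t)|\le1$ for $t\in\mathcal L_\sigma\setminus\{0\}$.

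The matrix $\big(\omega(t+t')/\omega(0)\big)_{t,t'\in\mathcal L_\sigma}$ is a sum of $m$ matrices of rank at most one. Alon's theorem with $d=2^g$ and $\theta=4/\sqrt g$ gives $m>\kappa g^2/\log g$ for a suitable $\kappa>0$. Since $M=gm$, the proposition follows.

\end{document}
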